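\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vtc}{V^{\mathrm{tc}}}
\newcommand{\nexp}[1]{\|#1\|_{\exp}}
\newcommand{\nsg}[1]{\|#1\|_{\mathrm{sg}}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Adversarial Training for One-Asset Hedging\\ Is Asymptotically a Transaction Cost}
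\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training protects a hedge against an opponent who sees the whole price path and may move every price by at most $\eps$. We identify the problem that such training solves when the policy class is unrestricted, trading is frequent and frictions are small. For one asset following a smooth, nondegenerate, driftless diffusion and any non-affine Lipschitz European payoff, an attack of radius $\eps$ on top of a fee $c$ per share has the same leading-order cost as a fee $\eps+c$ with no attack. This holds for entropic risk and for a class of coherent risk measures that includes CVaR and Mean--CVaR, with or without a Kullback--Leibler or $\chi^2$ reweighting budget. The rate and the constant depend on the criterion, but the exchange rate between radius and fee is always one. One inequality is exact and pathwise, and holds for any number of assets. The converse uses a hyperbolic trading rule against which knowledge of the future is almost worthless. The restriction to one asset cannot be dropped: in a two-asset example with entropic risk, the attack is strictly more expensive than the fee at leading order.
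\end{abstract}

\section{Introduction}

Deep hedging fits a trading policy to simulated or observed price paths \citep{buehler2019}. To make the policy less dependent on the training distribution, \citet{he2025} train it against a Wasserstein adversary who perturbs each path in the supremum norm. \citet{schneider2026} add a second adversary, who reweights the paths, and expand the worst-case loss of a fixed policy to first order in the two budgets.

These expansions describe how to attack a given hedge. They leave the outer minimization unsolved. The experiments of \citet{schneider2026} contain a hint about its solution. Transport perturbations smooth the learned policy, transaction costs do so too, and in the stationary benchmark the benefit of transport nearly disappears once costs are charged. The authors regard the two effects as different mechanisms. This raises two questions: \emph{what does optimal protection against path perturbations cost}, and \emph{how does it differ from paying a bid--ask spread}?

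There are good reasons to expect a difference. A spread only worsens execution prices. The adversary also changes what the hedger observes, and can therefore provoke trades. It knows the future of the path, and it can distort the running loss on which a CVaR hedger conditions. We show that with one asset a suitable hedge neutralizes all of these advantages at leading order, and that with two assets this can be impossible. We work with the type-$\infty$ Wasserstein ball and optimize over all continuous non-anticipative policies. Our contributions are the following.

\medskip
\noindent\textbf{Every attack budget contains a fee.}
For any number of assets and dates, and any continuous policy, we construct a non-anticipative attack under which each trade is executed exactly $\eps$ away from the true price, on the unfavorable side (Theorem~\ref{thm:pathwise}). The robust value with fee $c$ is therefore at least the ordinary value with fee $\eps+c$.

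\medskip
\noindent\textbf{Equivalence for one asset.}
For a smooth, nondegenerate, driftless scalar diffusion and a Lipschitz payoff, this bound is asymptotically attained as $\eps+c\to0$, provided trading is frequent enough (Theorem~\ref{thm:main}). The premium over the frictionless price is asymptotic to $J_\rho(\eps+c)^{1/2}$ for the coherent criteria of Definition~\ref{def:regular}, and to $J_\gamma(\eps+c)^{2/3}$ for entropic risk. We identify both constants and construct hedges that approach them.

\medskip
\noindent\textbf{Separation for two assets.}
For a product payoff on two independent Brownian assets with sufficiently different volatilities, under entropic risk, the robust premium exceeds the fee premium by a fixed factor (Theorem~\ref{thm:two}). The adversary achieves this by steering one price along the taut string of the other.

\medskip
\noindent
The works closest to ours are \citet{he2025} and \citet{schneider2026} for the attack, and \citet{whalley1997}, \citet{kallsen2015} and \citet{cai2017} for the fee. In particular, $J_\gamma$ is the classical Whalley--Wilmott constant. Our contribution is to show that the optimal values of the two problems agree at leading order, and to exhibit a case where they do not. Appendix~\ref{app:related} discusses the literature further.

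\section{Hedging Under Attack and Under Transaction Costs}

Trading takes place at the dates $t_k=kT/n$, $k=0,\dots,n$. A price path of $r$ assets is a vector $x=(x_0,\dots,x_n)$ with $x_k\in\R^r$. A strategy $\delta$ consists of Borel maps $\delta_k(x_0,\dots,x_k)\in\R^r$ for $k<n$, and $\delta_{-1}=0$. The seller of a claim with continuous payoff $\Phi$ who pays $c\ge0$ per share traded incurs the loss
\[
L_c(\delta,x)\coloneqq\Phi(x_n)-\sum_{k<n}\delta_k^\top(x_{k+1}-x_k)+c\sum_{k<n}|\delta_k-\delta_{k-1}|_1 .
\]
Under an attack of radius $\eps\ge0$ the loss becomes
\[
L^*_{\eps,c}(\delta,x)\coloneqq\sup_{\|y\|_\infty\le\eps}L_c(\delta,x+y),
\]
where $\|y\|_\infty$ is the maximum over dates and assets. The perturbation $y$ may depend on the entire path, and the strategy sees only $x+y$. For a reference price process $S$, sampled at the trading dates, and a risk measure $\rho$ acting on losses, we compare
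\[
V_n(\eps,c)\coloneqq\inf_{\delta\text{ continuous}}\rho\big(L^*_{\eps,c}(\delta,S)\big)
\qquad\text{and}\qquad
\Vtc_n(\kappa)\coloneqq\inf_{\delta\text{ Borel}}\rho\big(L_\kappa(\delta,S)\big).
\]

\subsection{Risk Measures and the Two-Budget Objective}

We consider the entropic risk $\rho_\gamma(X)=\gamma^{-1}\log\E e^{\gamma X}$, $\gamma>0$, and the following coherent risk measures. Write $\nexp X\coloneqq\inf\{u>0:\E e^{|X|/u}\le2\}$ and $\nsg X\coloneqq\nexp{X^2}^{1/2}$.

\begin{definition}[Regular risk measure]\label{def:regular}
A law-invariant functional $\rho$ on integrable random variables, with values in $(-\infty,\infty]$, is \emph{regular} if it is monotone, cash additive, positively homogeneous and subadditive, satisfies $\rho(\E[X|\mathcal G])\le\rho(X)$ for every $\sigma$-field $\mathcal G$, and obeys
\begin{equation}\label{eq:regular}
\E X+C^{-1}\E|X-\E X|\le\rho(X)\le C\nexp X
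\end{equation}
for some constant $C$. We set $\rho(X)=\infty$ when $\E X^+=\infty$.
\end{definition}

This class absorbs the reweighting budget. Let $\mathcal B_{\eps,\tau}$ be the type-$\infty$ version of the two-budget ambiguity set of \citet{schneider2026}. It consists of the second marginals of those couplings $\pi'$ that are concentrated on $\{\|x-\widehat x\|_\infty\le\eps\}$ and satisfy $D_\phi(\pi'\|\pi)\le\tau$ for some coupling $\pi$ whose first marginal is the law of $S$.

\begin{restatable}[Two-budget objectives]{proposition}{TwoBudget}\label{prop:twobudget}
Let $D_\phi$ be the Kullback--Leibler or the $\chi^2$ divergence, and let $\ell(u)=(1-w)u+wu^+/(1-\alpha)$ with $\alpha\in(0,1)$, $w\in[0,1]$, $\tau\ge0$ and $w+\tau>0$. Then
\[
\rho(X)\coloneqq\inf_{m\in\R}\ \sup_{D_\phi(\mathbb Q\|\PP)\le\tau}\E_{\mathbb Q}[m+\ell(X-m)]
\]
is regular, and every continuous strategy satisfies
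\[
\inf_{m\in\R}\ \sup_{P'\in\mathcal B_{\eps,\tau}}\E_{x\sim P'}\big[m+\ell(L_c(\delta,x)-m)\big]=\rho\big(L^*_{\eps,c}(\delta,S)\big).
\]
\end{restatable}

Here an expectation with non-integrable negative part is read as $-\infty$. The choice $w=1$ gives CVaR, $0<w<1$ gives Mean--CVaR, and $w=0$ gives the expected loss.

\subsection{The One-Asset Market}

\begin{assumption}[Market and payoff]\label{ass:market}
There is one asset, with $dS_t=\sigma(t,S_t)\,dW_t$ and deterministic $S_0$. The function $\sigma$ is smooth, bounded together with all its derivatives, and bounded away from zero. The payoff $\Phi$ is Lipschitz and not affine.
\end{assumption}

Calls and puts are included, and $\Phi$ need not be convex. Let $v(t,s)=\E[\Phi(S_T)|S_t=s]$ and $v_0=v(0,S_0)$, and set
\[
\Delta\coloneqq v_s,\qquad\Gamma\coloneqq v_{ss},\qquad A\coloneqq\frac{\Gamma^2\sigma^3}{2\sqrt3}.
\]
Inside time integrals, these functions are evaluated at $(t,S_t)$ unless stated otherwise.

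\section{Adversarial Training as a Transaction Cost}

\subsection{A Pathwise Lower Bound}

The first result needs no probabilistic model.

\begin{restatable}[Every attack budget contains a fee]{theorem}{Pathwise}\label{thm:pathwise}
Let $r,n\ge1$ and $\eps,c\ge0$. For every continuous strategy $\delta$ there is a non-anticipative Borel map $x\mapsto y(x)$ with $\|y(x)\|_\infty\le\eps$ such that the strategy $\bar\delta(x)\coloneqq\delta(x+y(x))$ satisfies
\[
L_{\eps+c}(\bar\delta,x)=L_c(\delta,x+y(x))\qquad\text{for every path }x.
\]
Consequently $V_n(\eps,c)\ge\Vtc_n(\eps+c)$ for every reference law and every monotone $\rho$.
\end{restatable}

\subsection{Equivalence for One Asset}

The constant for coherent criteria is the value of a control problem. Let $B$ be a Brownian motion independent of $W$. A pair $(\zeta,\theta)$ with $\theta\ge0$, predictable for the filtration of $(W,B)$, is \emph{admissible} if $\E\int_0^T(\zeta^2+\theta^2+A/\theta)\,dt<\infty$, where $0/0=0$. Define
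\begin{equation}\label{eq:limit}
X^{\zeta,\theta}_t\coloneqq\int_0^t\zeta\,dW+\int_0^t\theta\,dB+\int_0^t\frac A\theta\,du,
\qquad
J_\rho\coloneqq\inf_{(\zeta,\theta)\text{ admissible}}\rho\big(X^{\zeta,\theta}_T\big).
\end{equation}
The control $\theta$ is the volatility of the hedging error caused by lagging behind the delta, and $A/\theta$ is the trading cost needed to keep it at that level. The control $\zeta$ is a slowly varying side position. For entropic risk, set
\[
J_\gamma\coloneqq\Big(\frac{9\gamma}{32}\Big)^{1/3}\,\E\int_0^T|\Gamma|^{4/3}\sigma^2\,dt .
\]

\begin{restatable}[Radius and fee are interchangeable]{theorem}{Main}\label{thm:main}
Suppose Assumption~\ref{ass:market} holds. Let $n\to\infty$, and let $\eps,c\ge0$ depend on $n$ in such a way that $0<\kappa\coloneqq\eps+c\to0$.
\begin{enumerate}
\item[(i)] If $\rho$ is regular and $n\kappa/(\log n)^3\to\infty$, then $0<J_\rho<\infty$, and both $V_n(\eps,c)$ and $\Vtc_n(\kappa)$ equal $v_0+J_\rho\,\kappa^{1/2}+o(\kappa^{1/2})$.
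\item[(ii)] If $\rho=\rho_\gamma$ and $n\kappa^{2/3}/(\log n)^3\to\infty$, then $0<J_\gamma<\infty$, and both $V_n(\eps,c)$ and $\Vtc_n(\kappa)$ equal $v_0+J_\gamma\,\kappa^{2/3}+o(\kappa^{2/3})$.
\end{enumerate}
In both cases,
\[
\frac{V_n(\eps,c)-v_0}{\Vtc_n(\eps+c)-v_0}\longrightarrow1 .
\]
\end{restatable}

No relation between $\eps$ and $c$ is required, and either may vanish. By Proposition~\ref{prop:twobudget}, a fixed reweighting budget changes $J_\rho$ and leaves the exchange rate between $\eps$ and $c$ at one. Since the attack in Theorem~\ref{thm:pathwise} is non-anticipative, the same expansions hold if the adversary is forbidden to look ahead.

\begin{remark}[The price of distributional drift]
\citet{schneider2026} model nonstationarity by a bound $\varrho$ on the type-$\infty$ Wasserstein distance between consecutive market laws. Take unit weights in their path metric, and suppose that the current law is known and satisfies Assumption~\ref{ass:market}. The robust CVaR problem for the next period then has value $V_n(\varrho,c)$. In the regime of Theorem~\ref{thm:main}, the drift bound simply adds to the half-spread.
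\end{remark}

\subsection{Separation for Two Assets}

\begin{restatable}[The equivalence fails for two assets]{theorem}{TwoAssets}\label{thm:two}
Let $S=(W^1,\sigma W^2)$ with independent Brownian motions and a constant $\sigma>0$. Let $\Phi(x)=x^1x^2$ and $\rho=\rho_\gamma$, and put $J=(9\gamma\sigma^2/32)^{1/3}T$. If $\eps\to0$ and $n\eps^{2/3}/\log n\to\infty$, then
\[
\limsup\frac{\Vtc_n(\eps)}{\eps^{2/3}}\le\big(1+\sigma^{2/3}\big)J,
\qquad
\liminf\frac{V_n(\eps,0)}{\eps^{2/3}}\ge\Big(\frac{18}{\pi^2}\Big)^{1/3}J .
\]
For $\sigma\le1/10$ the second bound is strictly larger than the first.
\end{restatable}

The frictionless price in this example is zero, so the two values are themselves the premia.

\section{Hyperbolic Bands: Hedges That Neutralize Anticipation}\label{sec:band}

The classical response to a small fee is to trade only at the edge of a band around the delta. We do not use that rule, because an attack can make the observed price jump across the edge. Instead we trade at a speed that grows hyperbolically as the edge is approached.

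\medskip
\noindent\textbf{The elementary hedge.}
For $a\in(0,1)$ let $u_a=e^{-1/a^2}$. Let $\psi$ be the odd $C^1$ function with
\[
\psi(z)=\frac{az}{1-|z|}\qquad\text{for }|z|\le1-u_a
\]
that is affine on each of the two remaining half-lines. Extend a path $x$ to a right-continuous step function. For a width $b>0$, define its \emph{tracker} $p$ and the hedge $\delta^b$ by
\begin{equation}\label{eq:band}
\dot p_t=\frac1b\,\psi\Big(\frac{x_t-p_t}b\Big),\quad p_0=x_0,
\qquad\delta^b_k\coloneqq\Delta(t_{k+1},p_{t_{k+1}}).
\end{equation}
The value $p_{t_{k+1}}$ is a continuous function of $x_0,\dots,x_k$, so this is a continuous strategy on dates before maturity.

The path-dependent part of its loss accrues at the rate $\Gamma F((x-p)/b)$, where $F(z)\coloneqq z\psi(z)$. The hyperbola is chosen because it makes $F$ respond to perturbations almost exactly as the trading speed $|\psi|$ does. Direct differentiation gives
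\begin{equation}\label{eq:chi}
|F'(z)-\sgn(z)\psi'(z)|\le\chi(z)\coloneqq a+2au_a^{-2}(|z|-1+u_a)^+,
\end{equation}
where $\sgn(0)=1$. The long-run average of $\chi$ tends to zero with $a$ (Lemma~\ref{lem:stationary}).

To state the resulting estimate, fix $T_1<T$. For $t_k\le t_l\le T_1$ let
\[
L^b_{k,l}(x)\coloneqq v(t_l,x_l)-v(t_k,x_k)-\sum_{k\le j<l}\delta^b_j(x_{j+1}-x_j)+c\sum_{k\le j<l}|\delta^b_j-\delta^b_{j-1}| .
\]
Let $z=(S-p)/b$, where $p$ tracks the continuous path $S$. Let $H$ be the step process of the positions $\delta^b(S)$ on the unperturbed sampled path, and put
\[
N_t\coloneqq\int_0^t\frac{\Delta-H}b\,dS,\qquad K_t\coloneqq\int_0^t|\Gamma|\,\big(|\psi|+4\chi\big)(z_u)\,du .
\]
Finally, let $\omega=\max_k\sup_{t_k\le t\le t_{k+1}}|S_t-S_{t_k}|$, and let $\mu$ bound both $\nsg\omega$ and the square root of the mesh. One may take $\mu=\mu_n\coloneqq C_0\sqrt{\log n/n}$ for a suitable constant $C_0$.

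\begin{restatable}[Attack bound for the hyperbolic band]{proposition}{Band}\label{prop:band}
Suppose Assumption~\ref{ass:market} holds and $\max\{\eps,\mu\}\le b\le1$. Set $\varpi=b+(\eps+\mu)/b$. There is a random variable $R$ with $\nexp R\le C\varpi$ such that, for all $t_k\le t_l\le T_1$,
\[
\sup_{\|y\|_\infty\le\eps}L^b_{k,l}(S+y)\le b\,(N_{t_l}-N_{t_k})+\frac{\eps+c}b\,\big(K_{t_l}-K_{t_k}+R\big).
\]
Moreover $\nexp{N_{t_l}}+\nexp{K_{t_l}}\le C$. The constant $C$ depends only on $a$, an upper bound for $T_1$, the bounds on $\sigma$, and bounds on the derivatives of $v$ of orders one to three on $[0,T_1]\times\R$.
\end{restatable}

\noindent\textbf{Feedback on the running loss.}
Under a coherent criterion, a good choice of width depends on the loss accumulated so far, which the adversary can manipulate. We therefore mix finitely many bands, with weights that are Lipschitz functions of the \emph{current} running loss. The running loss then follows a scalar recursion that preserves order with high probability, so the adversary gains nothing from withholding damage now in order to influence later decisions. A Markovian projection shows that such feedback comes arbitrarily close to $J_\rho$. The construction is given in Appendix~\ref{app:upper}.

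\section{Conclusion}

In the one-asset setting of Theorem~\ref{thm:main}, the transport radius has a financial meaning: it is an additional half-spread, in the same units and with coefficient one. The reweighting budget acts on the risk measure and does not alter this relation. With two assets, the attack can be a strictly stronger requirement than the fee.

\medskip
\noindent\textbf{Limitations and Future Research.}
The equivalence concerns population values over unrestricted continuous policies, in a small-friction and high-frequency limit. It does not address sampling error or the behavior of gradient training. We treat type-$\infty$ balls and driftless reference models with bounded, nondegenerate volatility. In particular, the type-$2$ Heston experiments of \citet{schneider2026} motivate the results but are not covered by them. The sharp constants for balls of finite type and for several assets remain open.

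\begin{thebibliography}{99}\small
\bibitem[Backhoff-Veraguas et al.(2020)]{backhoff2020} J.~Backhoff-Veraguas, D.~Bartl, M.~Beiglb\"ock and M.~Eder. Adapted Wasserstein distances and stability in mathematical finance. \emph{Finance and Stochastics}, 24, 2020.
\bibitem[Bartl et al.(2021)]{bartl2021} D.~Bartl, S.~Drapeau, J.~Ob{\l}\'oj and J.~Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proceedings of the Royal Society A}, 477, 2021.
\bibitem[Bartl and Wiesel(2023)]{bartl2023} D.~Bartl and J.~Wiesel. Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance. \emph{SIAM Journal on Financial Mathematics}, 14, 2023.
\bibitem[Bouchard et al.(2016)]{bouchard2016} B.~Bouchard, L.~Moreau and H.~M. Soner. Hedging under an expected loss constraint with small transaction costs. \emph{SIAM Journal on Financial Mathematics}, 7, 2016.
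\bibitem[Bouchard et al.(2019)]{bouchard2019} B.~Bouchard, S.~Deng and X.~Tan. Superreplication with proportional transaction cost under model uncertainty. \emph{Mathematical Finance}, 29, 2019.
\bibitem[Brunick and Shreve(2013)]{brunick2013} G.~Brunick and S.~Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Annals of Applied Probability}, 23, 2013.
\bibitem[Buehler et al.(2019)]{buehler2019} H.~Buehler, L.~Gonon, J.~Teichmann and B.~Wood. Deep hedging. \emph{Quantitative Finance}, 19, 2019.
\bibitem[Cai and Fukasawa(2016)]{cai2016} J.~Cai and M.~Fukasawa. Asymptotic replication with modified volatility under small transaction costs. \emph{Finance and Stochastics}, 20, 2016.
\bibitem[Cai et al.(2017)]{cai2017} J.~Cai, M.~Rosenbaum and P.~Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Annals of Applied Probability}, 27, 2017.
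\bibitem[Czichowsky et al.(2014)]{czichowsky2014} C.~Czichowsky, J.~Muhle-Karbe and W.~Schachermayer. Transaction costs, shadow prices, and duality in discrete time. \emph{SIAM Journal on Financial Mathematics}, 5, 2014.
\bibitem[Gy\"ongy(1986)]{gyongy1986} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probability Theory and Related Fields}, 71, 1986.
\bibitem[He et al.(2025)]{he2025} G.~He, T.~Sutter and L.~Gonon. Distributional adversarial attacks and training in deep hedging. arXiv:2508.14757, 2025.
\bibitem[Jacod and Shiryaev(1998)]{jacod1998} J.~Jacod and A.~N. Shiryaev. Local martingales and the fundamental asset pricing theorems in the discrete-time case. \emph{Finance and Stochastics}, 2, 1998.
\bibitem[Jiang and Ob{\l}\'oj(2024)]{jiang2024} Y.~Jiang and J.~Ob{\l}\'oj. Sensitivity of causal distributionally robust optimization. arXiv:2408.17109, 2024.
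\bibitem[Jouini and Kallal(1995)]{jouini1995} E.~Jouini and H.~Kallal. Martingales and arbitrage in securities markets with transaction costs. \emph{Journal of Economic Theory}, 66, 1995.
\bibitem[Kallsen and Muhle-Karbe(2015)]{kallsen2015} J.~Kallsen and J.~Muhle-Karbe. Option pricing and hedging with small transaction costs. \emph{Mathematical Finance}, 25, 2015.
\bibitem[Lifshits and Podchishchailov(2024)]{lifshits2024} M.~Lifshits and A.~Podchishchailov. Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690, 2024.
\bibitem[Lifshits and Setterqvist(2015)]{lifshits2015} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Processes and their Applications}, 125, 2015.
\bibitem[Olivares-Nadal and DeMiguel(2018)]{olivares2018} A.~V. Olivares-Nadal and V.~DeMiguel. A robust perspective on transaction costs in portfolio optimization. \emph{Operations Research}, 66, 2018.
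\bibitem[Sauldubois and Touzi(2024)]{sauldubois2024} N.~Sauldubois and N.~Touzi. First order martingale model risk and semi-static hedging. arXiv:2410.06906, 2024.
\bibitem[Schneider et al.(2026)]{schneider2026} P.~J. Schneider, L.~Looser, A.~Garin, S.~Liu and D.~Kuhn. Adversarial training for deep hedging in nonstationary markets. arXiv:2610.07162, 2026.
\bibitem[Whalley and Wilmott(1997)]{whalley1997} A.~E. Whalley and P.~Wilmott. An asymptotic analysis of an optimal hedging model for option pricing with transaction costs. \emph{Mathematical Finance}, 7, 1997.
\end{thebibliography}

\appendix

\section{Extended Related Work}\label{app:related}

\textit{Wasserstein sensitivity.}
The attacks of \citet{he2025} and \citet{schneider2026} build on the first-order theory of \citet{bartl2021}. Ordinary Wasserstein distances ignore the flow of information, and much of the dynamic literature uses adapted distances instead \citep{backhoff2020}. Sensitivities that are linear in the radius are obtained for a fixed number of periods by \citet{bartl2023} and \citet{sauldubois2024}, and for causal couplings with costs on increments, including continuous-time limits, by \citet{jiang2024}. We keep anticipating couplings and the supremum norm, optimize the policy, and let the number of dates grow.

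\medskip\noindent
\textit{Transaction costs as price uncertainty.}
Frictionless prices inside the spread are the dual variables of the transaction-cost problem \citep{jouini1995,czichowsky2014}. \citet{bouchard2019} recast superreplication under costs as a robust frictionless problem on an enlarged space, and \citet{olivares2018} give a robust interpretation of costs in single-period portfolio choice. Theorem~\ref{thm:pathwise} belongs to this circle of ideas. In the shadow-price setting, however, the trader retains the original information. Our trader observes only a path that has been corrupted with hindsight, and Theorem~\ref{thm:two} shows that the difference can matter.

\medskip\noindent
\textit{Small transaction costs.}
The entropic expansion for fees goes back to \citet{whalley1997}. It is extended formally by \citet{kallsen2015}, and \citet{bouchard2016} treat expected-loss constraints. Our lower bound uses the standard quartic corrector of this literature in a weak-convergence argument close to that of \citet{cai2017}. Trading speeds that depend on the rescaled deviation, and conditionally Gaussian limits for their hedging errors, appear in \citet{cai2016}. The Markovian projection is due to \citet{gyongy1986} and \citet{brunick2013}. The contrast between adapted and anticipating pursuit of a Brownian path, on which Theorem~\ref{thm:two} rests, is studied by \citet{lifshits2015}.

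\section{Technical Preliminaries}

We use three standard facts throughout.

\paragraph{Derivative bounds.}
Under Assumption~\ref{ass:market}, $|v(t',s')-\Phi(s)|\le C(|s'-s|+\sqrt{T-t'})$. Interior parabolic estimates therefore give
\begin{equation}\label{eq:derivatives}
|\partial_t^i\partial_s^jv(t,s)|\le C_{ij}(T-t)^{(1-2i-j)/2},\qquad i+j\ge1 .
\end{equation}
In particular, $\Delta$ is bounded and $A\le C/(T-t)$. Since $\Phi$ is not affine and $S_t$ has a density with full support for $t>0$, the process $A(t,S_t)$ does not vanish $dt\otimes\PP$-almost everywhere. Hence $0<J_\gamma<\infty$.

\paragraph{Trading gains.}
A discrete-time martingale transform whose terminal value has an integrable negative part is a martingale \citep{jacod1998}. Suppose prices are martingales and the payoff is integrable. If a loss has an integrable positive part, it follows that the trading gains form a martingale and that the loss is integrable.

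\paragraph{Tame sequences.}
Call $(X_k)$ \emph{tame} if $\limsup_k\E e^{u|X_k|}<\infty$ for every $u>0$. A tame sequence that tends to zero in probability tends to zero in $\nexp\cdot$, by uniform integrability. A regular $\rho$ satisfies $\rho(X)\le\rho(Y)+C\nexp{X-Y}$. By Skorokhod's representation, $\rho(X_k)\to\rho(X)$ whenever $(X_k)$ is tame and converges in law to $X$.

\section{Proofs}

We first prove the two exact statements. We then analyze the hyperbolic band, establish the lower and upper bounds in Theorem~\ref{thm:main}, and finish with the two-asset example.

\subsection{Exact Reductions}

\TwoBudget*
\begin{proof}
If $(\pi,\pi')$ is feasible, the first marginal of $\pi'$ is within divergence $\tau$ of the law of $S$, by data processing. Also $L_c(\delta,\widehat x)\le L^*_{\eps,c}(\delta,x)$ holds $\pi'$-almost surely. This gives one inequality in the identity. For the other, take a Borel maximizer $y(x)$ and push the laws of $S$ under $\PP$ and $\mathbb Q$ forward by $x\mapsto(x,x+y(x))$.

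Truncating a density and mixing it with $\PP$ shows that bounded densities suffice in the definition of $\rho$. Conditioning a density does not increase its divergence. This gives law invariance and, with Jensen's inequality, $\rho(\E[X|\mathcal G])\le\rho(X)$. The four algebraic properties hold because $\ell$ is nondecreasing and sublinear.

Take $m=0$ and use the entropy inequality, together with $D_{\mathrm{KL}}\le D_{\chi^2}$. This yields $\rho(X)\le(\tau+\log2)\nexp X/(1-\alpha)$. For the lower bound in \eqref{eq:regular}, let $I=\one\{X>\E X\}$. The density $1+\eta(I-\E I)$ gives $X$ the mean $\E X+\frac\eta2\E|X-\E X|$. For a small $\eta$ independent of $X$, it is feasible for the divergence constraint if $\tau>0$, and for the dual representation of CVaR if $w>0$.
\end{proof}

\Pathwise*
\begin{proof}
Suppose $y_0,\dots,y_{k-1}$ have been chosen, with $k<n$. For $y\in[-\eps,\eps]^r$, let $D_k(y)$ be the trade $\delta_k-\delta_{k-1}$ on the path $(x_0+y_0,\dots,x_{k-1}+y_{k-1},x_k+y)$. The Euclidean projection of $y+D_k(y)$ onto the cube is continuous in $y$, so it has a fixed point $y_k$ by Brouwer's theorem. The fixed point maximizes $y\mapsto y^\top D_k(y_k)$ over the cube, that is,
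\[
y_k^\top D_k(y_k)=\eps|D_k(y_k)|_1 .
\]
The fixed-point set is compact and has a closed graph as a function of $x_k$ and the perturbed past. Its lexicographic minimum is thus a Borel choice. Set $y_n=0$. Summation by parts gives
\[
-\sum_{k<n}\bar\delta_k^\top(y_{k+1}-y_k)=\sum_{k<n}y_k^\top(\bar\delta_k-\bar\delta_{k-1})=\eps\sum_{k<n}|\bar\delta_k-\bar\delta_{k-1}|_1,
\]
which is the claimed identity. Its right-hand side is at most $L^*_{\eps,c}(\delta,x)$.
\end{proof}

\subsection{The Hyperbolic Band}

The derivative $\psi'$ is bounded, Lipschitz and at least $a$. The derivative $F'$ is Lipschitz, because $\psi'$ is constant outside a compact set. The normalized lag solves
\begin{equation}\label{eq:z}
dz=b^{-1}\sigma\,dW-b^{-2}\psi(z)\,dt,\qquad z_0=0 .
\end{equation}
Since $z\psi(z)\ge az^2$, It\^o's formula bounds each moment of $z_t$ uniformly in $t$ and $b$. With $Q=\int_0^{T_1}z^2dt$ and $\bar\sigma=\sup\sigma$, it also gives $2aQ\le\bar\sigma^2T_1+2b\int_0^{T_1}\sigma z\,dW$. Let $M=(2ub/a)\int\sigma z\,dW$ with $0\le u\le a^2/(2b^2\bar\sigma^2)$. Then $uQ\le u\bar\sigma^2T_1/a+M_{T_1}-\frac12\langle M\rangle_{T_1}$, and so
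\begin{equation}\label{eq:expQ}
\E e^{uQ}\le e^{u\bar\sigma^2T_1/a}\qquad\text{for }0\le u\le a^2/(2b^2\bar\sigma^2).
\end{equation}

\Band*
\begin{proof}
Let $\Omega=1+\sup_{t\le T_1}|S_t-S_0|$ and $\varpi'=(\eps+\omega)/b$, so that $\nsg{\varpi'}\le C\varpi\le3C$. We write $\mathcal E$ for any term that is bounded in absolute value, uniformly in $k$, $l$ and the attack, by a random variable whose $\nexp\cdot$ norm is at most $C\varpi$. By \eqref{eq:expQ}, $\varpi'+b(\Omega+Q+\varpi'^2)$ is such a term. Integrals without limits run over $[t_k,t_l]$.

\smallskip\noindent\textit{Step 1: A pathwise identity.}
Let $x$ be a step path with tracker $p$, and consider $v(t,p_t)+\Delta(t,p_t)(x_t-p_t)$. Its jump at $t_{j+1}$ is the trading gain $\delta^b_j(x_{j+1}-x_j)$. Differentiating it between dates shows that $L^b_{k,l}(x)$ without its fee equals
\begin{equation}\label{eq:identity}
\Big[v(t,x_t)-v(t,p_t)-\Delta(t,p_t)(x_t-p_t)\Big]_{t_k}^{t_l}
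+\int\Big(v_t+v_{ts}\,(x-p)+\Gamma F\Big(\frac{x-p}b\Big)\Big)dt,
\end{equation}
where the derivatives of $v$ are evaluated at $(t,p_t)$.

\smallskip\noindent\textit{Step 2: Linearization.}
Since $\psi$ is increasing, a tracker stays between the extremes of its input. For the same reason, the trackers of two inputs are no farther apart in supremum norm than the inputs are. Write the attack as $\eps y$ with $|y|\le1$. Let $(p,z)$, $(p^\circ,z^\circ)$ and $(\widehat p,\widehat z)$ be the trackers and lags of the continuous, sampled and attacked paths. Then $\widehat p=p^\circ+\eps d$ with $|d|\le1$, and
\[
\widehat z-z^\circ=\frac\eps b\,(y-d),\qquad|z^\circ-z|+|\widehat z-z|\le4\varpi' .
\]
Subtracting the two tracker equations gives
\begin{equation}\label{eq:d}
b^2\dot d=\psi'(z)(y-d)+O(\varpi').
\end{equation}
Put $G_t=\Gamma(t,p_t)$, so that $|\dot G|\le C(1+|z|/b)$. We compare \eqref{eq:identity} on the attacked and sampled paths. The terms without $F$ change by $O(\eps\Omega)$. The change in the argument of $\Gamma$ contributes $O(\eps(Q+\varpi'^2))$. Since $F'$ is Lipschitz, the total change is
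\begin{equation}\label{eq:change}
\frac\eps b\Big(\int GF'(z)(y-d)\,dt+\mathcal E\Big).
\end{equation}
On the sampled path, \eqref{eq:identity} equals $b(N_{t_l}-N_{t_k})$ by It\^o's formula for $v$. The fee on the attacked path is at most $c$ times the variation of $\Delta(t,\widehat p_t)$, plus $Cc$ for an opening trade. It is therefore at most $(c/b)(\int|G||\psi(z)|\,dt+\mathcal E)$.

\smallskip\noindent\textit{Step 3: An adapted attack dominates every anticipating one.}
Let $s=\sgn(z)$, and let $d^*$ solve $b^2\dot d^*=\psi'(z)(s-d^*)$ with $d^*_0=0$. This is the linearized response to the adapted attack $y=s$, and $|d^*|\le1$. Set $D=d-d^*$, and let $\iota\in\{-1,0,1\}$ be the sign of $D$. By \eqref{eq:d}, for almost every $t$,
\[
s\psi'(z)(y-d)-s\psi'(z)(s-d^*)+b^2\frac{d|D|}{dt}=\psi'(z)\,(s+\iota)\big((y-s)-D\big)+O(\varpi').
\]
The first term on the right is nonpositive. Indeed, either $s+\iota=0$, or $s+\iota$ has the sign of $s$ and $sD\ge0$, while $s(y-s)\le0$ always holds.

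The same inequality holds for $(-y,-d)$, which also satisfies \eqref{eq:d}. Multiply the first inequality by $G^+$ and the second by $G^-$, add them, and integrate. After integration by parts, the terms containing $|D|$ are at most $Cb^2(1+\int|\dot G|\,dt)$, which is of type $\mathcal E$. Hence
\[
\int Gs\psi'(z)(y-d)\,dt\le\int|G|s\psi'(z)(s-d^*)\,dt+\mathcal E .
\]
Applying \eqref{eq:chi} on both sides yields
\begin{equation}\label{eq:dominate}
\int GF'(z)(y-d)\,dt\le\int|G|\big(F'(z)(s-d^*)+4\chi(z)\big)dt+\mathcal E .
\end{equation}

\smallskip\noindent\textit{Step 4: The adapted attack earns the turnover.}
The process $d^*$ is adapted, so \eqref{eq:z} and the product rule give
\[
b^2\,d(zd^*)=b\sigma d^*\,dW+\big(F'(z)(s-d^*)-|\psi(z)|\big)dt .
\]
Integrate against $|G|$. The stochastic integral has a supremum with $\nsg\cdot$ norm $O(b)$. The left side is $O(b(\Omega+Q))$ after integration by parts, because $b|z|\le2\Omega$. Thus $F'(z)(s-d^*)$ may be replaced by $|\psi(z)|$ in \eqref{eq:dominate}. Finally, $|G_t-\Gamma(t,S_t)|\le Cb|z_t|$. Combining this with \eqref{eq:change} and the bound on the fee proves the main inequality.

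\smallskip\noindent\textit{Step 5: Moments.}
Between dates $|z^\circ|$ decreases, so $|p^\circ_{t_{j+1}}-p^\circ_t|\le C\mu^2|z^\circ_t|/b$ for $t\in[t_j,t_{j+1})$. Therefore $\xi=(\Delta-H)/b$ satisfies
\begin{equation}\label{eq:xi}
|\xi|\le C(1+|z|+\varpi'),\qquad|\xi-\Gamma z|\le C\big(\varpi'+\varpi(1+z^2)\big).
\end{equation}
Both $\langle N\rangle$ and $K$ are at most $C(1+Q+\varpi'^2)$. The moment bounds follow from \eqref{eq:expQ} and $\E e^{uN_t}\le(\E e^{2u^2\langle N\rangle_t})^{1/2}$.
\end{proof}

The last step also shows that $N_t$ and $K_t$ are tame as $\varpi\to0$.

For a constant $\sigma$, the invariant density of \eqref{eq:z} is $f_\sigma(z)\propto\exp(-2\sigma^{-2}\int_0^z\psi)$. We write $\langle\cdot\rangle_\sigma$ for averages under it.

\begin{lemma}[Stationary averages]\label{lem:stationary}
As $a\to0$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$,
\[
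\langle z^2\rangle_\sigma\to\tfrac13,\qquad\langle|\psi|\rangle_\sigma\to\tfrac12\sigma^2,\qquad\langle\chi\rangle_\sigma\to0 .
\]
\end{lemma}
\begin{proof}
On $|z|\le1-u_a$, we have $\chi=a$, and the unnormalized density is $((1-|z|)e^{|z|})^{2a/\sigma^2}$. It is at most one and tends to one pointwise on $(-1,1)$. At $|z|=1-u_a+u_aw$ with $w\ge0$, it is at most $Cu_a^{2a/\sigma^2}e^{-aw^2/\sigma^2}$, while $\chi=a+2aw/u_a$. The integral of $1+z^2+\chi$ over this outer region is therefore at most $Ca^{-3/2}e^{-2/(a\sigma^2)}$, which tends to zero. This proves the first and third limits and shows that $f_\sigma(0)\to\frac12$. Since $\sigma^2f_\sigma'=-2\psi f_\sigma$, we have $\langle|\psi|\rangle_\sigma=\sigma^2f_\sigma(0)$.
\end{proof}

\begin{lemma}[Joint limit of several bands]\label{lem:clt}
Fix $a$ and finitely many $\beta_i>0$. Use the widths $b_i=\beta_i\lambda$, where $\lambda\to0$ and $(\eps+\mu)/\lambda\to0$, and let $N^i,K^i$ be the corresponding processes. There is a bounded continuous positive semidefinite matrix function $\Sigma(t,s)$ such that, uniformly on $[0,T_1]$ in $L^1$,
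\[
\langle\beta_iN^i,\beta_jN^j\rangle\to\int_0^\cdot\Sigma_{ij}\,dt,\qquad\langle N^i,W\rangle\to0,\qquad\frac{K^i}{\beta_i}\to\int_0^\cdot g_i\,dt,
\]
where
\begin{equation}\label{eq:Sigma}
\Sigma_{ii}=\Gamma^2\sigma^2\beta_i^2\langle z^2\rangle_\sigma,\qquad g_i=|\Gamma|\,\langle|\psi|+4\chi\rangle_\sigma/\beta_i .
\end{equation}
Jointly with $(W,S)$, the processes $\beta_iN^i+K^i/\beta_i$ converge in law to the components of $Z=\int\Sigma^{1/2}d\widetilde B+\int g\,dt$, where $\widetilde B$ is a vector Brownian motion independent of $W$.
\end{lemma}
\begin{proof}
Freeze $\sigma$ and measure time in units of $\lambda^2$. The lags then solve $dz^i=\sigma\beta_i^{-1}dW-\beta_i^{-2}\psi(z^i)\,dt$. Two solutions with the same noise approach each other exponentially fast, because $\psi'\ge a$. The system thus has a unique invariant law $\Pi_\sigma$, which is continuous in $\sigma$ and has marginals $f_\sigma$.

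Let $h$ satisfy $|h(z)-h(z')|\le C(1+|z|+|z'|)|z-z'|$. The contraction makes the covariances of $h(z_t)$ decay exponentially. Its time average over $[0,M]$ is therefore within $O(M^{-1/2})$ of $\Pi_\sigma(h)$ in $L^1$, uniformly in $\sigma$ and over initial laws with bounded moments. On a time block of length $M\lambda^2$, the coefficients $\sigma(t,S_t)$ and $\Gamma(t,S_t)$ vary by $O_M(\lambda)$ in every $L^p$. The true and frozen lags differ by the same order. Sum over blocks, let $\lambda\to0$, and then let $M\to\infty$. This replaces $h(z_t)$ by $\Pi_{\sigma(t,S_t)}(h)$ in all the time integrals concerned.

Together with \eqref{eq:xi} and $\langle z\rangle_\sigma=0$, we obtain the three limits, with $\Sigma_{ij}=\Gamma^2\sigma^2\beta_i\beta_j\Pi_\sigma(z^iz^j)$. Convergence of the brackets gives tightness. Every limit point is a continuous martingale with the stated brackets, and the representation theorem for such martingales identifies its law.
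\end{proof}

The next lemma handles the kinks of the payoff.

\begin{lemma}[The period just before maturity]\label{lem:terminal}
Let $\lambda\to0$, $\kappa=\eps+c\le\lambda^2$ and $n\lambda^2/(\log n)^3\to\infty$. Fix $T'<T$, and let $t'$ be the first trading date not before $T'$. There is a continuous strategy on $[t',T]$, starting from zero holdings, whose worst-case loss in excess of $v(t',x_{t'})$ is at most $\lambda N'+(\kappa/\lambda)K'$, where $\E[N'|\mathcal F_{t'}]=0$ and
\[
\limsup\big(\nexp{N'}+\nexp{K'}\big)\le C(T-T')^{1/4}.
\]
The constant $C$ does not depend on $T'$.
\end{lemma}
\begin{proof}
Divide the remaining periods into blocks, each containing half of those still left, rounded down. Let $r_j^2$ be the time to maturity at the start of block $j$. Stop once $r_j<r_*\coloneqq\max\{\lambda^2,\mu_n\}$. The $r_j$ decrease geometrically, and there are $O(\log n)$ blocks.

On block $j$, restart the hedge \eqref{eq:band} with $a=1/2$ and $b_j=\max\{\lambda\sqrt{r_j},\mu_n\}$, and close the position at the end. Then $\max\{\eps,\mu_n\}\le b_j\le r_j$. Divide time by $r_j^2$, and divide prices, $v$, $\eps$, $c$ and $b_j$ by $r_j$. By \eqref{eq:derivatives}, Proposition~\ref{prop:band} applies conditionally on the start of the block, with a constant independent of $j$. In the original units, the worst-case loss on the block is at most
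\[
b_jN_j+\kappa\,(r_j/b_j)K_j,\qquad\nexp{N_j}+\nexp{K_j}\le C,
\]
where $N_j$ is conditionally centered and $K_j$ includes the closing fee. Moreover,
\[
\sum_jb_j/\lambda\le C\sqrt{r_0}+C\mu_n\log n/\lambda,\qquad\sum_j\lambda r_j/b_j\le C\sqrt{r_0},
\]
where $r_0^2\le T-T'$ and $\mu_n\log n/\lambda\to0$. After the last block, which ends at some date $t''$, hold nothing. The remaining loss is at most $\Phi(S_T)-v(t'',S_{t''})+C\eps$. Its random part is centered and has norm $O(r_*)=o(\lambda)$, and $\eps=o(\kappa/\lambda)$.
\end{proof}

\subsection{The Limit Problem}

Set $\theta^\circ_t=(T-t)^{-1/3}$. Then $\int_0^T(\theta^\circ)^2dt$ is finite, and $\int_0^TA/\theta^\circ\,dt$ is bounded by a constant.

\begin{lemma}\label{lem:limit}
Let $\rho$ be regular. Then $0<J_\rho<\infty$. For every $T'<T$ and $\eta>0$, there is a control on $[0,T']$ with $\zeta$, $\theta$ and $1/\theta$ bounded and $\rho(X^{\zeta,\theta}_{T'})\le J_\rho+3\eta$.
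\end{lemma}
\begin{proof}
The control $(0,\theta^\circ)$ shows that $J_\rho<\infty$, and \eqref{eq:regular} shows that $J_\rho\ge0$. Suppose $J_\rho=0$. Along a minimizing sequence, \eqref{eq:regular} forces both $\int A/\theta\,dt$ and the martingale part of $X_T$ to zero in $L^1$. By Doob's inequality, the martingale part tends to zero uniformly in probability, and hence so does $\int\theta^2dt$. H\"older's inequality gives $\int A^{2/3}\le(\int A/\theta)^{2/3}(\int\theta^2)^{1/3}$. Thus $A=0$ almost everywhere, a contradiction.

Take an admissible control whose process $X$ has $\rho(X_T)\le J_\rho+\eta$. Clip $\zeta$ to $[-M,M]$ and $\theta$ to $[1/M,M]$. The resulting process $X^M$ converges to $X$ uniformly on $[0,T']$ in probability, by dominated convergence. Let $\nu$ be the first time that $|X^M-X|=\eta$, capped at $T'$, and switch to the control $(0,1)$ at $\nu$. The value at time $T'$ is at most
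\[
X_\nu+\eta+\one\{\nu<T'\}\big(2\sup|B|+C_{T'}\big).
\]
Since $X$ is a submartingale, $\rho(X_\nu)\le\rho(X_T)$. The last term tends to zero in $\nexp\cdot$ as $M\to\infty$.
\end{proof}

\subsection{Lower Bounds}

In this subsection $H$ is the step process of an arbitrary Borel strategy along $S$. For a scale $\lambda\to0$, we now write
\[
\xi=\frac{\Delta-H}\lambda,\qquad N=\int\xi\,dS,\qquad K_t=\lambda\sum_{t_k\le t,\ k<n}|\delta_k-\delta_{k-1}|,
\]
so that $L_\kappa(\delta,S)=v_0+\lambda N_T+(\kappa/\lambda)K_T$. We set $K_{0-}=0$.

\begin{lemma}[Limits of arbitrary strategies]\label{lem:compact}
Let $\nu\le T$ be stopping times for which $\E\langle N\rangle_\nu+\E K_{\nu-}$ stays bounded. Along a subsequence, $(N_\nu,K_{\nu-},\nu)$ converges in law to a triple $(N_\infty,K_\infty,\nu_\infty)$. The triple can be realized on a filtered space with a two-dimensional Brownian motion $(W,B)$ and square-integrable predictable processes $\zeta$ and $\theta\ge0$. There, $\nu_\infty$ is a stopping time, $\theta=0$ after $\nu_\infty$, $\E\int_0^T\theta^2dt\le\liminf\E\langle N\rangle_\nu$, and
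\[
\E\Big[N_\infty-\int_0^T\zeta\,dW-\int_0^T\theta\,dB\,\Big|\,W,B\Big]=0,\qquad K_\infty\ge\int_0^{\nu_\infty}\frac A\theta\,dt .
\]
\end{lemma}
\begin{proof}
\textit{Step 1: Removing concentration.}
The integrands $\phi=\sigma\xi\one_{[0,\nu]}$ are bounded in $L^2(dt\otimes\PP)$. Pass to a subsequence along which $\E\int\phi^2\one\{|\phi|\le M\}\,dt$ converges for every integer $M$. If $M_n\to\infty$ slowly enough, then $\phi'=\phi\one\{|\phi|\le M_n\}$ is uniformly square integrable. The remainder $\phi''=\phi-\phi'$ is supported on a set of vanishing measure and tends to zero in $L^1$. Let $N'=\int\phi'dW$ and $N''=\int\phi''dW$.

The continuous processes $W$, $S$, $N'$, $\langle N'\rangle$, $\langle N',W\rangle$ and $t\wedge\nu$ are tight. So are the variable $N''_T$ and the measure $\one_{[0,\nu)}dK$. Take a joint limit in law, for which we keep the same symbols. Use the augmented filtration generated by the continuous components and an independent Brownian motion $B^\circ$.

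Uniform square integrability preserves the martingale property and the brackets, and makes the limiting brackets absolutely continuous. Write $d\langle N',W\rangle=\zeta\,dt$ and $d\langle N'\rangle=(\zeta^2+\theta^2)\,dt$. Define
\[
dB=\one\{\theta>0\}\,\theta^{-1}(dN'-\zeta\,dW)+\one\{\theta=0\}\,dB^\circ .
\]
Then $(W,B)$ is a Brownian motion and $N'=\int\zeta\,dW+\int\theta\,dB$. Fatou's lemma gives the bound on $\E\int\theta^2dt$.

Before the limit, $N''_T$ is centered and bounded in $L^2$, $\langle N'',N'\rangle=0$, and the variation of $\langle N'',W\rangle$ tends to zero in $L^1$. Test against simple integrands that are bounded continuous functions of the past, and then use density. This shows that the limit $N''_T$ is centered and orthogonal to all square-integrable stochastic integrals against $W$ and $N'$. By independence, the integrands may also depend on $B^\circ$, and integrals against $B^\circ$ are covered as well. Martingale representation for $(W,B)$ gives $\E[N''_T|W,B]=0$.

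\smallskip\noindent\textit{Step 2: The cost of tracking.}
For $m\in\R$ and $\beta>0$, define $w$ by $w(m)=w'(m)=0$ and
\[
w''(\xi)=\frac3{2\beta^3}\big(\beta^2-(\xi-m)^2\big)^+ .
\]
Then $|w'|\le1$, so a trade changes $\lambda^2w(\xi)$ by at most the jump of $K$. Let $t<T$, and let $\varphi\ge0$ be smooth with compact support in $(0,t)$. On $\{\nu>t\}$, It\^o's formula for $\lambda^2\varphi w(\xi)$ gives
\[
\int\varphi\,dK\ge\frac12\int\varphi\,\Gamma^2\sigma^2w''(\xi)\,du+\lambda^2\int\dot\varphi\,w(\xi)\,du+\lambda\int\varphi\,w'(\xi)\,d\Delta(u,S_u).
\]
On this event, the last two terms tend to zero in probability. Drop the positive part in $w''$ where $\phi''=0$, and use $w''\ge0$ on the remaining set of vanishing measure. We obtain
\[
\int\varphi\,dK\ge\frac3{4\beta^3}\int\varphi\,\Gamma^2\big(\sigma^2\beta^2-(\phi'-m\sigma)^2\big)du-o_{\PP}(1).
\]
The integral on the right is expressed through $S$, $\langle N'\rangle$ and $\langle N',W\rangle$, and passes to the limit. Take countable dense families of $t$, $\varphi$, $m$ and $\beta$. Almost surely, the density of the absolutely continuous part of the limit measure is at least
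\[
\sup_{m,\beta}\ \frac{3\Gamma^2}{4\beta^3}\big(\sigma^2\beta^2-\theta^2-(\zeta-m\sigma)^2\big)=\frac A\theta
\]
almost everywhere on $(0,\nu_\infty)$. For $\theta>0$, the supremum is attained at $m=\zeta/\sigma$ and $\beta=\sqrt3\,\theta/\sigma$.
\end{proof}

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{ass:market}, as $\kappa\to0$, we have $\liminf\kappa^{-1/2}(\Vtc_n(\kappa)-v_0)\ge J_\rho$ for regular $\rho$, and $\liminf\kappa^{-2/3}(\Vtc_n(\kappa)-v_0)\ge J_\gamma$ for $\rho=\rho_\gamma$.
\end{proposition}
\begin{proof}
In either case, take near-optimal strategies along a subsequence on which the normalized risk converges to the lower limit $J_*$. We may assume $J_*<\infty$. Then $N$ is a martingale.

\smallskip\noindent\textit{Regular risk measures.}
Let $\lambda=\kappa^{1/2}$, so that $\rho(N_T+K_T)\to J_*$. By \eqref{eq:regular}, $\E K_T$ and $\E|N_T|$ are bounded. Let $\nu$ be the first time that $|N|$ or $K$ is at least $M$, capped at $T$. Then $\PP(\nu<T)\le C/M$. The variable $N_\nu+K_{\nu-}$ is bounded by $2M$ in absolute value and is at most $\E[N_T+K_T|\mathcal F_\nu]$. Lemma~\ref{lem:compact} yields a limit with $\rho(N_\infty+K_\infty)\le J_*$ and $\PP(\nu_\infty<T)\le C/M$. Set
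\[
X^\circ=N_\infty+K_\infty+\int_{\nu_\infty}^T\theta^\circ dB+\int_{\nu_\infty}^T\frac A{\theta^\circ}\,dt .
\]
The added terms vanish outside $\{\nu_\infty<T\}$ and are dominated by a variable with a fixed sub-Gaussian law. Hence $\rho(X^\circ)\le J_*+o(1)$ as $M\to\infty$.

Let $(\widehat\zeta,\widehat\theta)$ be the predictable projection of $(\zeta,\theta+\theta^\circ\one_{(\nu_\infty,T]})$ onto the filtration of $(W,B)$. Future increments of $(W,B)$ are independent of the past of the larger filtration. The lemma and Jensen's inequality for $\theta\mapsto A/\theta$ therefore show that this control is admissible and that $X^{\widehat\zeta,\widehat\theta}_T\le\E[X^\circ|W,B]$. Thus $J_\rho\le\rho(X^\circ)$. Let $M\to\infty$.

\smallskip\noindent\textit{Entropic risk.}
Let $\lambda=\kappa^{1/3}$, and let $\nu$ be the first time that $|\lambda N|=\eta$, capped at $T$. Jensen's inequality and Taylor's formula give
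\[
1+\gamma\lambda^2\big(J_*+o(1)\big)\ge\E e^{\gamma(\lambda N_\nu+\lambda^2K_{\nu-})}\ge1+e^{-\gamma\eta}\gamma\lambda^2\,\E\Big[\frac\gamma2\langle N\rangle_\nu+K_{\nu-}\Big].
\]
So Lemma~\ref{lem:compact} applies. Moreover $\PP(\nu<T)\le\lambda^2\E N_\nu^2/\eta^2\to0$, whence $\nu_\infty=T$. By Fatou's lemma,
\[
e^{\gamma\eta}J_*\ge\E\int_0^T\Big(\frac\gamma2\theta^2+\frac A\theta\Big)dt\ge\frac32\gamma^{1/3}\,\E\int_0^TA^{2/3}dt=J_\gamma .
\]
Let $\eta\to0$.
\end{proof}

\subsection{Upper Bounds and Proof of the Equivalence}\label{app:upper}

We first express a near-optimal control as a Lipschitz feedback mixture of bands.

\begin{lemma}[Lipschitz feedback suffices]\label{lem:feedback}
Let $\rho$ be regular, $T'<T$ and $\eta\in(0,1)$. There are a parameter $a$, finitely many widths $\beta_i$, and bounded Lipschitz functions $\alpha$, $m_i$ and $q$ of $(t,s,y)$, with $m_i\ge0$ and $\sum_im_i=1$, that have the following property. Let $Z$ be as in Lemma~\ref{lem:clt}, and let the standard Laplace variable $U$ and the Brownian motion $B'$ be independent of each other and of $(S,Z)$. Then the solution of
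\begin{equation}\label{eq:feedback}
dY=\alpha\,dS+\sum_im_i\,dZ^i+q\,dB',\qquad Y_0=\eta U,
\end{equation}
with coefficients evaluated at $(t,S_t,Y_t)$, satisfies $\rho(Y_{T'}-\eta U)\le J_\rho+C\eta$. The constant $C$ depends only on $\rho$ and $T$.
\end{lemma}
\begin{proof}
Take the bounded control $(\zeta,\theta)$ of Lemma~\ref{lem:limit}. By \eqref{eq:Sigma} and Lemma~\ref{lem:stationary}, $g_i\sqrt{\Sigma_{ii}}$ does not depend on $\beta_i$ and converges to $A$ uniformly on $[0,T']\times\R$ as $a\to0$.

Let the $\beta_i$ form an increasing geometric grid with ratio $1+\eta'$. Let $i_t$ be the largest index with $\sqrt{\Sigma_{ii}}\le\theta_t/(1+\eta')$, which exists if the smallest width is small enough. If $i_t$ is not the last index, then $\sqrt{\Sigma_{i_ti_t}}\ge\theta_t/(1+\eta')^2$. If it is the last index, then $g_{i_t}\le\eta$ provided the largest width is large enough. For small $a$ and $\eta'$, we obtain
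\[
g_{i_t}\le A/\theta_t+\eta,\qquad\theta_t^2-\Sigma_{i_ti_t}\ge\eta''
\]
with a constant $\eta''>0$. Define $\widetilde X=\int\zeta\,dW+\int\theta\,dB+\int g_{i_t}dt$ and $\widetilde Y=\eta U+\widetilde X$, with $U$ independent of $(W,B)$. Then $\rho(\widetilde Y_{T'})\le J_\rho+C\eta$.

For a bounded variable $\Xi$ that is a function of $(W,B)$,
\[
\E\big[\Xi\,\big|\,S_t=s,\widetilde Y_t=y\big]=\frac{\E[\Xi\,e^{-|y-\widetilde X_t|/\eta}\,|\,S_t=s]}{\E[e^{-|y-\widetilde X_t|/\eta}\,|\,S_t=s]} .
\]
This is Lipschitz in $y$ with constant $2\|\Xi\|_\infty/\eta$. Denote this conditional expectation by $\widehat\E$, take jointly measurable versions, and set
\[
m_i=\widehat\E\,\one\{i_t=i\},\qquad\alpha=\widehat\E\zeta_t/\sigma,\qquad q^2=\widehat\E[\zeta_t^2+\theta_t^2]-\alpha^2\sigma^2-m^\top\Sigma m .
\]
Convexity gives $m^\top\Sigma m\le\sum_im_i\Sigma_{ii}$, so $q^2\ge\eta''$. All three coefficients are thus bounded and Lipschitz in $y$.

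We use Corollary~3.7 of \citet{brunick2013}. It states that an It\^o process with integrable drift and covariance has the same marginal laws as some weak solution of the equation whose drift and covariance are their conditional expectations given the current state. For $(S,\widetilde Y)$, these coefficients are those of $(S,Y)$ in \eqref{eq:feedback}. That system has pathwise uniqueness, because $S$ is autonomous and the remaining coefficients are Lipschitz in $y$. It therefore has uniqueness in law, and $Y_{T'}$ has the law of $\widetilde Y_{T'}$. This gives $\rho(Y_{T'}-\eta U)\le J_\rho+C\eta$.

Finally, mollify the coefficients in $(t,s)$. This preserves their bounds, their Lipschitz constants in $y$ and the constraints on $m$. The mollified coefficients converge for almost every $(t,s)$ and all $y$. Since $S_t$ has a density, Gronwall's lemma shows that the solutions converge in $L^2$. The variables $Y_{T'}-\eta U$ are tame along this approximation, so their risks converge as well.
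\end{proof}

\Main*
\begin{proof}
By Theorem~\ref{thm:pathwise}, Lemma~\ref{lem:limit} and Proposition~\ref{prop:lower}, it remains to bound $V_n(\eps,c)$ from above. Fix $T'<T_1<T$, $\eta\in(0,1)$ and a step $h=T'/M$. Let $k_j$ be the first index with $t_{k_j}\ge jh$. At date $k_M$ we close the position and switch to the strategy of Lemma~\ref{lem:terminal}. We now describe the strategy before that date.

\medskip\noindent\textit{Part (i), Step 1: The strategy.}
Let $\lambda=\kappa^{1/2}$, take the objects of Lemma~\ref{lem:feedback}, and set $b_i=\beta_i\lambda$. Given an observed path $x$ and a realization of $(U,B')$, define $Y_0=\eta U$ and
\begin{equation}\label{eq:recursion}
Y_{j+1}=Y_j+\alpha\,(x_{k_{j+1}}-x_{k_j})+\sum_im_i\,r_{ij}+q\,(B'_{(j+1)h}-B'_{jh}),
\end{equation}
where $r_{ij}=L^{b_i}_{k_j,k_{j+1}}(x)/\lambda$ and the coefficients are evaluated at $(jh,x_{k_j},Y_j)$. For $k_j\le k<k_{j+1}$, hold $\sum_im_i\delta^{b_i}_k-\lambda\alpha$ shares.

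Within a block, the fee of the mixture is at most the mixture of the fees. Changing the weights costs $O(c)$ per block, because positions are bounded. The loss up to date $k_M$, with $v(t_{k_M},x_{k_M})$ as payoff, is therefore at most
\[
v_0+\lambda\Big(Y_M-\eta U-\sum_jq\,(B'_{(j+1)h}-B'_{jh})\Big)+O(\kappa).
\]
Now average the positions over $(U,B')$. The result is a nonrandom continuous strategy. The loss is convex in the strategy, and for each fixed $x$ the sum involving $B'$ has mean zero. The averaged strategy thus has loss at most
\begin{equation}\label{eq:averaged}
v_0+\lambda\,\E_{U,B'}[Y_M-\eta U]+O(\kappa)\qquad\text{for every path }x .
\end{equation}

\smallskip\noindent\textit{Step 2: A bound that holds for all attacks.}
By Proposition~\ref{prop:band}, whenever $\|x-S\|_\infty\le\eps$,
\[
r_{ij}\le\bar r_{ij}\coloneqq\big[\beta_iN^i+K^i/\beta_i\big]_{t_{k_j}}^{t_{k_{j+1}}}+R^i/\beta_i,
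\]
and $\bar r_{ij}$ depends only on $S$. Let $\mathcal T_j(y)$ be the right side of \eqref{eq:recursion} with $Y_j$ replaced by $y$ and $r_{ij}$ by $\bar r_{ij}$. Define
\[
\bar Y_0=\eta U,\qquad\bar Y_{j+1}=\sup_{y\le\bar Y_j}\mathcal T_j(y).
\]
Since $m_i\ge0$, induction gives $Y_j\le\bar Y_j$.

The variable $\bar Y_M-\eta U$ is a fixed continuous function of $U$ and the finitely many inputs $x_{k_j}$, $\bar r_{ij}$ and $B'_{jh}$. Its absolute value is at most $C\sum_jD_j$, where
\[
D_j=|x_{k_{j+1}}-x_{k_j}|+\sum_i|\bar r_{ij}|+|B'_{(j+1)h}-B'_{jh}| .
\]
Let $G_n$ be its maximum over $|x_{k_j}-S_{t_{k_j}}|\le\eps$. Then $(G_n)$ is tame. By Lemma~\ref{lem:clt}, it converges in law to the variable $G^h$ obtained from the same recursion with inputs $S_{jh}$ and $Z^i_{(j+1)h}-Z^i_{jh}$. By \eqref{eq:averaged}, the complete strategy satisfies
\[
L^*_{\eps,c}(\delta,S)\le v_0+\lambda\big(\E[G_n|S]+N'+K'\big)+O(\kappa).
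\]
Since $\rho$ is regular,
\begin{equation}\label{eq:limsup}
\limsup\frac{V_n(\eps,c)-v_0}\lambda\le\rho(G^h)+C(T-T')^{1/4}.
\end{equation}

\smallskip\noindent\textit{Step 3: The recursion preserves order.}
The coefficients are Lipschitz in $y$. Hence there is a constant $c_1>0$, independent of $h$, such that $\mathcal T_j$ is nondecreasing whenever $D_j\le c_1$. If this holds for all $j$, the supremum defining $\bar Y_{j+1}$ is attained at $\bar Y_j$. Then $G^h$ equals the Euler approximation $E^h$ of $Y_{T'}-\eta U$ in \eqref{eq:feedback}.

The drivers $S$, $Z$ and $B'$ have bounded drift and diffusion coefficients. The exceptional event therefore has probability at most $Ch^{-1}e^{-c_2/h}$ for some $c_2>0$. For each $u>0$, the conditional expectation of $e^{uD_j}$ given the past is at most $1+C_u\sqrt h$. Thus $\E\exp(u\sum_jD_j)\le\exp(C_uT/\sqrt h)$. The Cauchy--Schwarz inequality now gives $\nexp{G^h-E^h}\to0$ as $h\to0$.

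The Euler approximations are tame and converge in $L^2$. It follows that $\rho(G^h)\to\rho(Y_{T'}-\eta U)\le J_\rho+C\eta$. In \eqref{eq:limsup}, let $h\to0$, then $\eta\to0$, and then $T'\to T$.

\medskip\noindent\textit{Part (ii).}
Let $\lambda=\kappa^{1/3}$. For $P_1,P_2\ge0$,
\begin{equation}\label{eq:min}
\inf_{\beta>0}\Big(\frac{P_1\beta^2}6+\frac{P_2}{2\beta}\Big)=\Big(\frac{9P_1P_2^2}{32}\Big)^{1/3}.
\end{equation}
Apply this with $P_1=\gamma\Gamma^2\sigma^2$ and $P_2=|\Gamma|\sigma^2$. By Lemma~\ref{lem:stationary} and a partition of unity on the bounded range of $(\Gamma,\sigma)$, there are $a$, finitely many $\beta_i$, and Lipschitz weights $m_i(t,s)$ such that, on $[0,T']\times\R$,
\[
\sum_im_i\Big(\frac\gamma2\Sigma_{ii}+g_i\Big)\le\Big(\frac{9\gamma}{32}\Big)^{1/3}|\Gamma|^{4/3}\sigma^2+\eta .
\]
On block $j$, hold $\sum_im_i(jh,x_{k_j})\delta_k^{\beta_i\lambda}$. An attack changes the weights by $O(\eps)$. Proposition~\ref{prop:band} and Lemma~\ref{lem:terminal} give
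\[
L^*_{\eps,c}(\delta,S)\le v_0+\lambda(\bar N+N')+\lambda^2(\bar K+K'+\bar R),\qquad\nexp{\bar R}\to0 .
\]
Here $\bar N$ and $\bar K$ are the sums of the block increments of $\beta_iN^i$ and $K^i/\beta_i$, with weights $m_i(jh,S_{t_{k_j}})$.

If $X_1$ is centered and $X_1,X_2$ are bounded in $\nexp\cdot$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\rho_\gamma(\lambda X_1+\lambda^2X_2)=\lambda^2\Big(\frac\gamma2\E X_1^2+\E X_2\Big)+O(\lambda^3).
\end{equation}
The variables $\bar N$ and $N'$ are centered and orthogonal. Use Lemma~\ref{lem:clt} and $m^\top\Sigma m\le\sum_im_i\Sigma_{ii}$, and then let $h\to0$. For $T-T'\le1$, we obtain
\[
\limsup\frac{V_n(\eps,c)-v_0}{\lambda^2}\le J_\gamma+\eta T+C(T-T')^{1/4}.
\]
Let $\eta\to0$ and $T'\to T$.
\end{proof}

\subsection{The Two-Asset Example}

Let $I(r)$ be the minimum of $\int_0^T\dot u^2dt$ over absolutely continuous $u$ with $u_0=0$ and $\sup_{t\le T}|u_t-W_t|\le r$. The unique minimizer is the taut string. \citet{lifshits2015} prove that $r\sqrt{I(r)/T}$ converges to a constant in every $L^p$ as $r\to0$, and \citet{lifshits2024} identify the constant as $\pi/\sqrt{24}$. Hence
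\begin{equation}\label{eq:taut}
\E I(r)=\frac{\pi^2T}{24r^2}\,(1+o(1)),\qquad r\to0 .
\end{equation}

\TwoAssets*
\begin{proof}
\textit{The fee.}
Let $\lambda=\eps^{1/3}$. For positions $H^1$ and $H^2$, the loss before fees is
\[
\int_0^T(S^2-H^1)\,dS^1+\int_0^T(S^1-H^2)\,dS^2,
\]
a sum of two orthogonal martingales. Let $H^2$ follow the tracker \eqref{eq:band} of $S^1$ with width $\beta\lambda$, and let $H^1$ follow the tracker of $S^2$ with width $\beta'\lambda$. The estimates \eqref{eq:expQ} and \eqref{eq:xi}, the bound on the fee, and the averaging in Lemma~\ref{lem:clt} apply to each tracker on $[0,T]$, with $\Gamma=1$. There is no opening trade, since $S_0=0$. Apply \eqref{eq:taylor} and then let $a\to0$. This gives
\[
\limsup\frac{\Vtc_n(\eps)}{\lambda^2}\le T\Big(\frac{\gamma\sigma^2\beta^2}6+\frac1{2\beta}+\frac{\gamma\beta'^2}6+\frac{\sigma^2}{2\beta'}\Big).
\]
By \eqref{eq:min}, the minimum over $\beta$ and $\beta'$ is $(1+\sigma^{2/3})J$.

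\smallskip\noindent\textit{The attack.}
Let $\alpha=(12\gamma\sigma^2\eps^2/\pi^2)^{1/3}$, and let $u$ be the taut string of $W^1$ with $r=\eps/\alpha$. Note that $r\to0$. Define
\[
\widetilde S=(W^1,\ \sigma W^2+\alpha u),\qquad M=(W^1,\ \sigma W^2+\alpha W^1).
\]
Then $M$ is a martingale and $\|M-\widetilde S\|_\infty\le\eps$. Conditionally on $W^1$, the second component of $\widetilde S$ is a Cameron--Martin shift of $\sigma W^2$. The relative entropy $D$ of the law of $\widetilde S$ with respect to that of $S$ is therefore $\alpha^2\E I(r)/(2\sigma^2)$.

Let $\delta$ be a continuous strategy with finite robust risk. By the entropy inequality, $L^*_{\eps,0}(\delta,\widetilde S)$ has an integrable positive part. So does the smaller variable $L_0(\delta,M)$, and hence the trading gains along $M$ have mean zero. The entropy inequality and \eqref{eq:taut} give
\begin{align*}
\rho_\gamma\big(L^*_{\eps,0}(\delta,S)\big)
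&\ge\E L^*_{\eps,0}(\delta,\widetilde S)-\frac D\gamma
\ge\E\big[M^1_TM^2_T\big]-\frac D\gamma\\
&=T\Big(\alpha-\frac{\pi^2\alpha^4}{48\gamma\sigma^2\eps^2}(1+o(1))\Big)
=\frac34\,\alpha T\,(1+o(1)).
\end{align*}
This bound depends on neither $\delta$ nor $n$, and $\frac34\alpha T=(18/\pi^2)^{1/3}J\eps^{2/3}$. Finally, $(18/\pi^2)^{1/3}>1.22>1+10^{-2/3}$.
\end{proof}

\end{document}
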